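# Sharp Crossing-Time Error Bounds for Transport Scheduling on a Line with Coupled Departure–Arrival Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal transport along a line of capacitated nodes when the joint law of departure and arrival times is prescribed. We ask how accurately a nearly optimal cost determines the schedule, and find that the answer depends on the position of the node. If the law has bounded density and the capacities are bounded, a feasible schedule with cost gap $\mathcal E$ has mean squared crossing-time error $O(\mathcal E^{1/5})$ at every node. If the optimal speeds are also bounded, the exponent improves to $1/2$, $1/3$ and $1/4$ at nodes one, two and three edges from the nearer terminal. We construct laws showing that all four exponents are sharp, for any edge weights and any constant capacities that can carry more than the total mass within the horizon. We also derive upper and lower bounds, which do not match, for the error of entropic regularization.

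## 1. Introduction

A timetable tells each unit of traffic when to leave and when to arrive. The operator must still decide when it passes each junction, without exceeding the junction's throughput. Numerical methods certify this decision through its cost, whereas the operator implements the crossing times. It therefore matters how closely the first controls the second.

Optimal transport (OT) through tolls with limited flow rate was introduced in [18, 10]. Dong, Johansson and Karlsson [9] extended it to networks with *departure–arrival* (DA) constraints. For a line with a prescribed joint DA law, their Theorem 4 asserts that the optimal schedule is unique and *pure*, meaning that the DA pair determines all crossing times. Their argument uses a twist condition and gives no rate. Some hypothesis on the law is needed, since an atom must spread out to pass a node of finite capacity. Moreover, the gradient of the cost in the DA pair involves only the first and last crossing times, so twist says nothing directly about deeper nodes.

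For two marginals and quadratic cost, the mean squared error is at most linear in the cost gap when the optimal map is Lipschitz [12, 15]. Bounds without this regularity appear in [11, 16], and the near-singular sets that govern such estimates are counted in [6]. Our square-root bound next to a terminal follows this two-marginal mechanism. Multi-marginal estimates for the barycentric cost are given in [13]. With time and space exchanged, the coupled DA problem also resembles the discretization [2] of Brenier's generalized incompressible flows [4]. Uniqueness for those flows in one dimension was proved in [3] under a smoothness assumption on the pressure. We know of no earlier error bound for the coupled DA problem, or of an earlier sharp exponent that varies along a chain of marginals.

Here we determine how far the uniqueness statement of [9] can be strengthened for laws of bounded density.

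i) *Upper bounds.* The mean squared error is at most a constant times the cost gap raised to the power below. The exponent $1/5$ holds at every node when the capacities are bounded (Theorem 1). The other three also assume bounded optimal speeds (Theorem 2).

| Edges to the nearer terminal | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| Exponent | $1/2$ | $1/3$ | $1/4$ | $1/5$ |

ii) *Lower bounds.* No entry can be increased, for any weights and any constant capacities exceeding the reciprocal of the horizon. One law suffices for all nodes at once (Theorem 3).

The capacities explain why the deterioration stops at $1/5$. A band of DA pairs of width $h$ has mass of order $h$. An $h\times h$ square in the band has mass of order $h^2$, so it needs time of order $h^2$ to clear any node. Overtaking this platoon costs order $h^4$ per unit mass, and reordering the whole band costs order $h^5$. The construction shows that four edges suffice to make this the only obstacle.

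Section 2 states the problem and two basic tools. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats entropic regularization, and Section 6 concludes.

## 2. Problem setup and background

### 2.1 Problem: coupled DA on a line graph

The nodes are $0,\dots,n+1$, with $n\ge1$, and edge $(j-1,j)$ has weight $w_j>0$. A *trajectory* is a point of
$$\Omega=\{\gamma\in[0,t_f]^{n+2}:\gamma_0<\dots<\gamma_{n+1}\}.$$
Its DA pair and its cost are
$$x(\gamma)=(\gamma_0,\gamma_{n+1}),\qquad c(\gamma)=\sum_{j=1}^{n+1}\frac{w_j}{\gamma_j-\gamma_{j-1}}.$$

**Problem 1** (***Coupled DA*** [9, Problem 2′]). Let $\mu$ be a probability law of DA pairs, and let $r_1,\dots,r_n$ be capacities, which we allow to depend on time. A *schedule* is a probability measure $\pi$ on $\Omega$ under which $x(\gamma)$ has law $\mu$ and $\gamma_j$ has density at most $r_j$ for $1\le j\le n$. Minimize $\int c\,d\pi$ over schedules.

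We use two hypotheses.

- **(H1)** The law $\mu$ has density at most $M$, the capacities satisfy $0\le r_j\le R$, and some schedule has finite cost.
- **(H2)** The optimal schedule spends time at least $\tau>0$ on every edge.

Under (H1) a minimizer exists, by compactness and lower semicontinuity. Theorem 1 will show that it is unique and has the form $T_\sharp\mu$, where $T(x)$ is a trajectory with DA pair $x$. Write $\operatorname{gap}(\pi)$ for the cost of $\pi$ minus the minimum. For an interior node $\ell$, define the error and the *depth* by
$$\operatorname{err}_\ell(\pi)=\int|\gamma_\ell-T_\ell(x(\gamma))|^2\,d\pi,\qquad k(\ell)=\min\{\ell,\;n+1-\ell,\;4\}.$$
Inequalities, minima $\wedge$ and maxima $\vee$ of vectors are coordinatewise. The symbols $\lesssim$ and $\asymp$ hide positive constants.

### 2.2 Nodal prices and uncrossing

**Lemma 1** (***Approximate prices***). *Assume (H1) and let $\mathcal E>0$. There are bounded continuous functions $p_j,u$ such that*
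$$F(\gamma)=c(\gamma)+\sum_{j=1}^np_j(\gamma_j)-u(x(\gamma))$$
*is nonnegative on $\Omega$, and $\int F\,d\pi\le\operatorname{gap}(\pi)+\mathcal E$ for every schedule $\pi$.*

*Proof.* The truncation $c_K=\min(c,K)$ is continuous on $\overline\Omega$. By compactness and monotone convergence, the optimal value for $c_K$ on $\overline\Omega$ increases to that of Problem 1.

Dualize the capacities with continuous $p_j\ge0$. The Lagrangian is affine and continuous in each argument, and the measures on $\overline\Omega$ with DA law $\mu$ form a compact convex set. By the minimax theorem [17] and measurable selection, the truncated value is
$$\sup_{p\ge0}\Big(\int u\,d\mu-\sum_j\int p_jr_j\,dt\Big),\qquad u(x)=\min_{x(\gamma)=x}\Big(c_K(\gamma)+\sum_jp_j(\gamma_j)\Big).$$
Choose $K$ and $p$ for which the first parenthesis is within $\mathcal E$ of the value of Problem 1. Both assertions follow. ∎

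Put $\kappa=2\min_jw_j/t_f^3$. For $s<s'<t<t'$,
$$\frac{w_j}{t'-s}+\frac{w_j}{t-s'}-\frac{w_j}{t-s}-\frac{w_j}{t'-s'}=\int_s^{s'}\!\!\int_t^{t'}\frac{2w_j}{(\tilde t-\tilde s)^3}\,d\tilde t\,d\tilde s,\tag{1}$$
and the integrand is at least $\kappa$. This yields a quantitative form of the classical uncrossing argument of Aubry and Le Daeron [1].

**Lemma 2** (***Uncrossing***). *For $\gamma,\xi\in\Omega$ and $v=\gamma-\xi$,*
$$c(\gamma\wedge\xi)+c(\gamma\vee\xi)+\kappa\sum_{j=1}^{n+1}(v_{j-1}v_j)_-\le c(\gamma)+c(\xi).$$
*If $x(\gamma)\le x(\xi)$, the same inequality holds with $F$ in place of $c$.*

*Proof.* Apply (1) on each edge where $v$ changes sign. The other edges contribute equally to both sides. If $x(\gamma)\le x(\xi)$, the two DA pairs are preserved, so the terms $p_j$ and $u$ cancel. ∎

Finally, let $E_j(\gamma)=w_j/(\gamma_j-\gamma_{j-1})^2$, and call $g_j=-\partial_jc=E_j-E_{j+1}$ the *force* at node $j$. If $\gamma,\gamma+v\in\Omega$, the mean value theorem gives
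$$g_j(\gamma+v)-g_j(\gamma)=\alpha\,(v_{j-1}-v_j)+\alpha'(v_{j+1}-v_j),\qquad\alpha,\alpha'\ge\kappa.\tag{2}$$

## 3. Upper bounds: uniqueness and error estimates

Constants in this section depend only on $n$, the weights, $t_f$, $M$ and $R$, and in Section 3.2 also on $\tau$.

### 3.1 Arbitrary intermediate nodes

**Theorem 1** (***Exponent one fifth***). *Under (H1), the minimizer is unique and pure. Every schedule satisfies $\operatorname{err}_\ell(\pi)\lesssim\operatorname{gap}(\pi)^{1/5}$ at every interior node $\ell$.*

*Proof.* Let $\xi,\gamma$ be random trajectories with the same DA pair, whose laws are schedules with gap at most $\mathcal E$. We show that
$$\mathbb P(\xi_\ell\le\theta<\gamma_\ell)\lesssim h:=\mathcal E^{1/5}\quad\text{for every }\theta.\tag{3}$$
We may assume $h\le t_f$. Take $F$ from Lemma 1, and let $A$ be the event in (3) intersected with $\{F(\xi)\le h^4,\ F(\gamma)\le h^4\}$. By Markov's inequality, this discards probability at most $4h$.

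Fix an outcome $(\xi^0,\gamma^0)\in A$. Consider any $(\xi,\gamma)\in A$ with $x(\xi)\ge x(\gamma^0)$, and put $v=\gamma^0-\xi$. Since $v_0\le0<v_\ell$, some $j\le\ell$ has $v_{j-1}\le0<v_j$. Lemma 2 gives $\kappa|v_{j-1}v_j|\le2h^4$. Hence $|\xi_i-\gamma_i^0|\lesssim h^2$ for some $i\le\ell$. Each $\xi_i$ has density at most $\max(R,Mt_f)$, so
$$\mathbb P\big(A\cap\{x(\xi)\ge x(\gamma^0)\}\big)\lesssim h^2.\tag{4}$$

Cut the set of DA pairs $(a,b)$ into at most $2t_f/h$ strips $qh\le b-a<(q+1)h$. Among the outcomes of $A$ in a given strip, choose one whose departure time $a^0$ is within $h$ of the infimum. Every pair in the strip with $a\ge a^0+h$ dominates the chosen pair, so (4) applies to these outcomes. The others have DA pairs in a set of area at most $2h^2$. Each strip therefore contributes $O(h^2)$, which proves (3).

Integrating (3) in $\theta$ and exchanging $\xi$ and $\gamma$ gives $\mathbb E|\xi_\ell-\gamma_\ell|\lesssim\mathcal E^{1/5}$. Now draw $\xi,\gamma$ from two minimizers, conditionally independently given the DA pair, and let $\mathcal E\to0$. We obtain $\xi=\gamma$ almost surely, which proves uniqueness and purity. Taking $\xi=T(x(\gamma))$ and using $|\xi_\ell-\gamma_\ell|\le t_f$ gives the error bound. ∎

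### 3.2 Nodes near a terminal

A small deviation at one node can become a large deviation at the next only near a kink of the nodal price. The following lemma counts such places, in the spirit of [6, Theorem 2.1]. Given $F$ and $\delta>0$, call $\xi$ *regular* if $F(\xi)\le\delta$ and $\xi$ spends time at least $\tau$ on every edge.

**Lemma 3** (***Amplification is rare***). *Fix an interior node $i$, a neighbor $i'$, and $\omega,\eta\in(0,t_f]$. Let $B$ be the set of times $\xi_i$ for which $\xi$ is regular and some trajectory $\zeta\ge\xi$ satisfies*
$$F(\zeta)\le2\delta,\qquad\zeta_i-\xi_i\le\omega,\qquad\zeta_{i'}-\xi_{i'}\ge\eta.$$
*Then $|B|\lesssim\omega/\eta+\delta/\eta^2$.*

*Proof.* Write $g(\gamma;t)$ for the force at $i$ after $\gamma_i$ is replaced by $t$. For regular $\xi$, this function is bounded by a constant $\Lambda$ and is $\Lambda$-Lipschitz on $|t-\xi_i|\le\tau/2$. Put
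$$Y(\xi)=g_i(\xi)+\Lambda\xi_i,\qquad\Delta=\omega+6\delta/(\kappa\eta).$$

Let $\xi,\zeta$ be as in the statement, and let $\xi'$ be regular with $\Delta\le\xi_i'-\xi_i\le\tau/2$. Exchanging the $i$th coordinates of $\zeta$ and $\xi'$ produces two trajectories in $\Omega$. Since $F\ge0$, the exchange saves at most $3\delta$. By (2), $g(\zeta;t)\ge g(\xi;t)+\kappa\eta$ on $[\zeta_i,\xi_i']$. Thus
$$3\delta\ge\int_{\zeta_i}^{\xi'_i}\big(g(\zeta;t)-g(\xi';t)\big)dt\ge(\xi_i'-\zeta_i)\big(\kappa\eta+Y(\xi)-Y(\xi')\big).$$
As $\xi_i'-\zeta_i\ge6\delta/(\kappa\eta)$, we get $Y(\xi')\ge Y(\xi)+\kappa\eta/2$.

The function $Y$ is bounded on regular trajectories. A $\Delta$-separated subset of $B$ therefore has $O(1/\eta)$ points in each interval of length $\tau/2$, and $O(1/\eta)$ points in all. Taking a maximal such subset gives $|B|\lesssim\Delta/\eta$. ∎

**Theorem 2** (***Depths one, two and three***). *Assume (H1) and (H2). If $k=k(\ell)\le3$, every schedule satisfies $\operatorname{err}_\ell(\pi)\lesssim\operatorname{gap}(\pi)^{1/(k+1)}$.*

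*Proof.* Let $\mathcal E=\operatorname{gap}(\pi)\in(0,\infty)$ and $0<\eta\le t_f$. We prove
$$\pi\big(|\gamma_\ell-T_\ell(x(\gamma))|\ge2\eta\big)\lesssim m:=(\mathcal E/\eta^2)^{1/(k+1)}.\tag{5}$$
Integration against $\eta\,d\eta$ then gives the theorem. We may assume $m\le1$. Reversing both time and the order of the nodes exchanges early and late deviations, so it suffices to treat late ones. We take $\ell=k$. For $\ell=n+1-k$, the same argument applies with nodes counted from the sink.

Take $F$ from Lemma 1 and set
$$\delta=\mathcal E/m=\eta^2m^k,\qquad\omega_i=\eta m^{k-i}\quad(1\le i\le k).$$
For $i<k$, let $B_i$ be the set in Lemma 3 with $i'=i+1$ and parameters $(\omega_i,\omega_{i+1})$. Since $k\le3$, we have $|B_i|\lesssim m+m^{4-k}\lesssim m$.

Discard the trajectories $\gamma$ for which $F(\gamma)>\delta$, or $T(x(\gamma))$ is not regular, or $T_i(x(\gamma))\in B_i$ for some $i<k$. By Markov's inequality, (H2) and the capacity bounds, they have mass $O(m)$. Divide the remaining trajectories with $\gamma_k\ge T_k(x(\gamma))+2\eta$ into $O(1/\eta)$ classes according to $\lfloor T_k(x(\gamma))/\eta\rfloor$.

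Suppose one class contains $\gamma$, with DA pair $x$, and another trajectory with DA pair $x'=x+(h,h)$, where $h>0$. Put $\xi=T(x')$ and $\zeta=\gamma\vee\xi$. Then $\zeta_k-\xi_k>\omega_k$, and $F(\zeta)\le2\delta$ by Lemma 2. Since $\xi_i\notin B_i$, downward induction gives $\zeta_i-\xi_i>\omega_i$ for $i=k,\dots,1$. The term of the first edge in Lemma 2 now gives $\kappa h\omega_1\le2\delta$, that is, $h\le2\eta m/\kappa$.

The DA pairs of a class thus meet each line of slope one in a set of diameter $O(\eta m)$. By Fubini's theorem and (H1), the class has mass $O(\eta m)$. Summing over the classes proves (5). ∎

## 4. Lower bounds: construction and sharpness

Fix $n$, the weights, $t_f$, and constant capacities $r_j>1/t_f$. We first build examples in which the crossing-time laws are prescribed. We then add traffic that enforces those laws through the given capacities.

Put $z_0=0$ and $z_j=\sum_{i=1}^j\sqrt{w_i}$. A trajectory $\gamma_j=a+sz_j$ is called *straight*, with *pace* $s$. By the Cauchy–Schwarz inequality, it minimizes $c$ among trajectories with its DA pair.

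Choose $t_*>0$ with $r_j(t_f-3t_*)\ge1$ for all $j$. Fix a straight trajectory $\bar\gamma$ of pace $\bar s$, and a closed cube $U\subset\Omega\cap(0,t_*)^{n+2}$ centered at it. On $U$, the integrand in (1) and the coefficients in (2) are at most some constant $\bar\kappa$.

### 4.1 Prescribed crossing-time laws

A *profile* is a tuple $(\mu_0,\sigma_1,\dots,\sigma_n)$ of measures of equal mass. Its *couplings* are the measures on trajectories with DA law $\mu_0$ and crossing-time laws $\sigma_j$.

An *exchange* pairs two disjoint portions of a coupling and swaps, within each pair, the times at nodes $j_0,\dots,n+1-j_0$, for some $j_0\ge1$. The result is another coupling. By (1), for a pair in $U$ with difference $v$, the cost changes by at most
$$\bar\kappa\big(|v_{j_0-1}v_{j_0}|+|v_{n+1-j_0}v_{n+2-j_0}|\big).\tag{6}$$

**Proposition 1** (***Cheap exchanges***). *Fix $\ell$, let $k=k(\ell)$, and let $\lambda>0$ be small. For every large $N$ there is a profile, with densities at most one and supported within $3\lambda$ of $\bar\gamma$, with the following property. Every optimal coupling admits an exchange that*

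- *involves mass $\asymp1/N$;*
- *moves the time at node $\ell$ of each particle involved by at least $\lambda$;*
- *costs $O(N^{-k})$ per unit mass.*

*The constants may depend on $\lambda$, but not on $N$.*

*Proof for $k=1$.* Let $\mu_0$ be Lebesgue measure on the square of side $\lambda$ centered at $x(\bar\gamma)$. Let $\sigma_j$ have the same mass and be uniform on $\{t:\lambda\le|t-\bar\gamma_j|\le2\lambda\}$. Cut the square into $N^2$ equal cells.

Given a coupling, call a cell *late* if at least a quarter of its mass has $\gamma_\ell>\bar\gamma_\ell$, and *early* if at least a quarter has $\gamma_\ell<\bar\gamma_\ell$. Every cell is of at least one kind, and each kind includes at least a third of the cells.

If one row has no early cell and another has no late cell, every column contains both kinds. Otherwise one kind occurs in every row, so at least $N/3$ rows contain both. In each of these rows or columns, choose an early and a late cell that are equal or adjacent. Exchange a quarter-cell of early mass with a quarter-cell of late mass, using $j_0=1$. By (6), the cost is $O(1/N)$ per unit mass. ∎

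*Proof for $k\ge2$.* Put
$$L=k-2,\qquad L'=n+1-L,\qquad j_0=\max(L,1),$$
so that $L+2\le\ell\le L'-2$. Call an interior node *inner* if $L<j<L'$, and *outer* otherwise. Let $J=\{1,n\}$ if $k\le3$, and $J=\{1,2,n-1,n\}$ if $k=4$.

We construct $N$ pairs of trajectories that are far apart at $\ell$ and nearly coincide on $J$. We then force every optimal coupling to use both members of many pairs.

*Step 1: two families of trajectories.* Let $Q=6\bar\kappa/\kappa$. Suppose that $v_j\ge0$, that one neighbor $j'$ has $v_{j'}\ge Qv_j$, and that the other neighbor $j''$ has $|v_{j''}|\le v_j$. Then, on $U$,
$$\text{the right-hand side of (2) lies in }[\kappa v_{j'}/2,\ \bar\kappa v_{j'}].\tag{7}$$

Fix $\nu>0$ sufficiently small in terms of $\lambda$, $Q$ and $n$, and let $\rho=\nu^2/N$. For $\theta\in[0,1]$, define
$$\gamma^\pm(\theta)=\bar\gamma+y(\theta)\pm d,\qquad y(0)=0.$$
The vector $d$ is given by
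$$d_j=\lambda Q^{-|j-\ell|}\quad(L+2\le j\le L'-2),\qquad d_{L+1}=d_{L'-1}=\rho,$$
with $d_j=0$ at all other nodes. At the inner nodes, set
$$\dot y_j=\nu\rho\,Q^{\ell-j}\quad(j\le\ell),\qquad\dot y_j=-\nu\rho\,Q^{j-\ell-1}\quad(j>\ell).$$
If $k=2$, set $\dot y_0=\nu$. If $k\ge3$, set
$$\dot y_L=\nu\rho\,Q^{n+1},\qquad\dot y_j=-\dot y_{n+1-j}=\nu Q^{-j}\quad(0\le j<L).$$
The remaining coordinate solves the differential equation
$$\big(E_{L'}(\gamma^+)-E_{L'}(\gamma^-)\big)\dot y_{L'}=\big(E_{L+1}(\gamma^+)-E_{L+1}(\gamma^-)\big)\dot y_L.\tag{8}$$
On $U$, the two parentheses equal $2\rho\alpha'$ and $-2\rho\alpha$, with $\alpha,\alpha'\in[\kappa,\bar\kappa]$. Hence $-\dot y_{L'}/\dot y_L\in[1/Q,Q]$. For large $N$, every $|\dot y_j|$ is at most $Q\nu$. The solution therefore exists on $[0,1]$, and both families stay within $2\lambda$ of $\bar\gamma$.

Three properties follow.

**(a)** At every interior node, time and force along either family are strictly monotone in $\theta$, in the same direction. We have $|\dot y_j|\gtrsim1/N$ and $|\dot g_j|\le\bar\kappa Q\nu$. For $j\in J$, we also have $|\dot g_j|\ge\kappa\nu/(2Q)$.

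To see this, apply the differential form of (7) to $\dot y$ with $j'=j-1$ when $j\le\ell$, and to $-\dot y$ with $j'=j+1$ when $j>\ell$.

**(b)** At an inner node $j$, all times of the plus family exceed all times of the minus family by at least $d_j$. If $j\ne\ell$, all its forces exceed those of the minus family by at least a positive constant.

Indeed, (7) with $v=2d$ and $j'$ the neighbor toward $\ell$ gives a force difference of at least $\kappa\lambda Q^{-n}$ at equal $\theta$. For small $\nu$, this dominates the variation in (a).

**(c)** At an outer node, $\gamma^+(\theta)$ and $\gamma^-(\theta)$ have the same time. By (2), their force difference lies in $[2\kappa\rho,2\bar\kappa\rho]$ at $L$ and $L'$, and vanishes at the other outer nodes.

Sample the families by setting $\gamma^{i\pm}=\gamma^\pm((i-\frac12)/N)$ for $1\le i\le N$. The *twins* $\gamma^{i+}$ and $\gamma^{i-}$ share a DA pair $x_i$.

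*Step 2: prices.* At an inner node, define $p_j$ on the two intervals swept by the families through
$$p_j'(\gamma_j^\pm(\theta))=g_j(\gamma^\pm(\theta)).$$
By (a), $0\le p_j''\lesssim N$ on each interval. For $j\ne\ell$, interpolate $p_j'$ affinely between the intervals. The resulting price is convex by (b). If $k=2$ and $j\in J$, the intervals and the space between them have length $O(1/N)$, and (a) and (b) give $p_j''\gtrsim N$ throughout.

At an outer node, let $\gamma_j^{i\pm}$ be the sampled time nearest to $t$. Set $p_j'(t)=g_j(\gamma^{i+})$ if $t$ lies to its right, and $p_j'(t)=g_j(\gamma^{i-})$ if $t$ lies to its left. Outer nodes belong to $J$. By (a) and (c), the jump of $p_j'$ at each midpoint between sampled times is therefore at least
$$\frac{\kappa\nu}{2QN}-\frac{2\bar\kappa\nu^2}{N}\gtrsim\frac1N.$$
Its jumps at the sampled times are nonnegative, so this price is also convex.

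Let $H=c+\sum_jp_j$. The difference $H(\gamma^+(\theta))-H(\gamma^-(\theta))$ involves only the inner prices and the edges between $L$ and $L'$. Along both families, $\partial_jH=0$ at every inner node. Equation (8) then says that the difference is constant in $\theta$. Choose the additive constants of $p_\ell$ on its two intervals so that
$$H(\gamma^{i+})=H(\gamma^{i-})\quad\text{for all }i.\tag{9}$$

*Step 3: the profile.* Let $\beta>0$ be small, and put $h=\beta/N$ and $\omega=\beta/N^2$. Until $\beta$ is fixed in Step 4, constants are independent of it. Define the *windows*
$$W_j^{i\pm}=\gamma_j^{i\pm}\pm[\omega,2\omega]\quad(1\le j\le n),\qquad W_j^{i\pm}=\gamma_j^{i\pm}\pm[h,2h]\quad(j=0,n+1).$$
Distinct sampled times are $\gtrsim N^{-2}$ apart at interior nodes and $\gtrsim N^{-1}$ apart at terminals. Thus the windows at each node are disjoint. At inner nodes, they lie in the swept intervals.

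Let $\hat\pi$ spread mass $h^2$ uniformly on each of the $2N$ boxes $\prod_jW_j^{i\pm}$. Its marginals are our profile. The DA density is one on $2N$ squares, and the crossing-time densities equal $\beta$ on the windows.

*Step 4: optimal couplings follow the windows on $J$.* Consider a trajectory $\gamma$ whose DA pair $x$ lies in one of the squares and whose crossing times lie in windows. Give it the *label* $\iota=(i,\pm)$, where $i$ is the index of its square and the sign is that of its window at node $\ell$. Put $v=\gamma-\gamma^\iota$. Call $\gamma$ *faithful* if
$$|v_j|\le2\omega\quad\text{for all }j\in J,\qquad\text{and}\qquad\gamma_{j_0}\in W_{j_0}^\iota.$$

By convexity, which at node $\ell$ is used only on the interval of the label,
$$D_j:=p_j(\gamma_j)-p_j(\gamma_j^\iota)-g_j(\gamma^\iota)v_j\ge0.$$
If a faithfulness condition fails at $j\in J$, then
$$D_j\gtrsim|v_j|/N\ge\omega/N.\tag{10}$$
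There are three cases.

- If $k=2$, then $|v_j|\gtrsim N^{-2}$ and $p_j''\gtrsim N$.
- If $k\ge3$ and $\gamma_j$ lies in a window of another index, at least a third of the segment from $\gamma_j^\iota$ to $\gamma_j$ lies beyond the first midpoint. There the slope differs from $g_j(\gamma^\iota)$ by $\gtrsim1/N$.
- Otherwise $j=L$ and $\gamma_j$ lies in the twin's window, and (c) applies.

Write $\xi[x]$ for the trajectory $\xi$ with its DA pair replaced by $x$. Define
$$G(\gamma)=H(\gamma)-\min_\pm H(\gamma^{i\pm}[x]).$$
By (9) and Lemma 2, the minimum is attained by the plus sign when $x\ge x_i$, and by the minus sign when $x\le x_i$. Hence $G(\gamma)\ge H(\gamma)-H(\gamma^\iota[x])$, with equality on the boxes.

To estimate this difference, replace $x$ by $x_i$ using (1), and expand the convex function $c$ at $\gamma^\iota$. This gives
$$H(\gamma)-H(\gamma^\iota[x])=\sum_{j=1}^nD_j+D_c+O\big(h(|v_1|+|v_n|)\big),\qquad0\le D_c\lesssim\sum_{j=1}^nv_j^2.$$
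For $j\in\{1,n\}$, either $|v_j|\le2\omega$, or (10) absorbs the error term when $\beta$ is small. On the boxes, $D_j\lesssim N\omega^2$. Since $h\omega=N\omega^2=\beta\omega/N$, we obtain
$$G\ge\big(C^{-1}\mathbf 1_{\{\text{not faithful}\}}-C\beta\big)\frac\omega N,\qquad\text{and}\qquad G\le C\beta\frac\omega N\ \text{ on the boxes}.\tag{11}$$

The integral of $G-c$ is the same for all couplings. An optimal coupling $\pi_0$ therefore has $\int G\,d\pi_0\le\int G\,d\hat\pi$. By (11), its unfaithful fraction is at most $2C^2\beta$. Fix $\beta$ so that this is at most $1/8$.

*Step 5: the exchange.* Let $m_{i\pm}$ be the faithful mass with label $(i,\pm)$. It passes through one window at node $j_0$, so $m_{i\pm}\le h^2$. Whenever at least three quarters of the mass is faithful,
$$\sum_i\min(m_{i+},m_{i-})\ge\sum_i(m_{i+}+m_{i-}-h^2)\ge\tfrac12Nh^2\asymp1/N.\tag{12}$$
For each $i$, exchange mass $\min(m_{i+},m_{i-})$ between the two labels. By (b), the times at $\ell$ move by at least $\lambda$. The paired trajectories have the following differences, and the same bounds hold at the sink end.

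| $k$ | $j_0$ | Difference at $j_0-1$ | Difference at $j_0$ |
|---|---|---|---|
| 2 | 1 | $O(N^{-1})$ | $O(N^{-1})$ |
| 3 | 1 | $O(N^{-1})$ | $O(N^{-2})$ |
| 4 | 2 | $O(N^{-2})$ | $O(N^{-2})$ |

By (6), the exchange costs $O(N^{-k})$ per unit mass. ∎

### 4.2 Realization with constant capacities

**Proposition 2** (***Embedding***). *There are $\lambda_0,M,\tau>0$ with the following property. Let a profile be supported within $\lambda_0$ of $\bar\gamma$, with densities $\mu_0\le1$ and $\sigma_j\le r_j$, and let $\pi_0$ be an optimal coupling. Then some DA law satisfies (H1) and (H2) for the capacities $r_j$, and its optimal schedule is $\pi_0$ plus a nonnegative measure.*

*Proof.* Constants in the first two steps are independent of $\lambda_0$ and of the profile.

*Step 1: prices with small support.* Let $U_0=\prod_jI_j\subset U$ be the cube of radius $\lambda_0$ about $\bar\gamma$. For a continuous cost on a product of compact metric spaces, multi-marginal Kantorovich duality holds and is attained [14]. Thus there are bounded $u,p_j$ with
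$$H:=c+\sum_jp_j\ge u(x(\cdot))\quad\text{on }U_0,$$
with equality $\pi_0$-almost everywhere.

Replace each $p_j$ in turn by the smallest function that preserves the inequality. It is then a supremum of functions of the form $\text{const}-c(\dots,t,\dots)$. Since $\partial_jc(\bar\gamma)=0$, it is $O(\lambda_0)$-Lipschitz. Also $p_j+\Lambda t^2$ is convex, where $\Lambda=\max(\bar\kappa,1)$. Normalize $\min p_j=0$, adjusting $u$, so that $p_j\lesssim\lambda_0^2$.

At distance $d$ beyond an endpoint $t'$ of $I_j$, extend the price by
$$p_j=\big(p_j(t')+d(K\lambda_0-d)\big)_+,$$
where $K$ is a large constant. The extension is nonnegative and $O(\lambda_0)$-Lipschitz, and $p_j+\Lambda t^2$ remains convex. It vanishes outside $Z_j=[\bar\gamma_j-3K\lambda_0,\bar\gamma_j+3K\lambda_0]$.

We claim that $H(\gamma)\ge u(x(\gamma))$ for every $\gamma\in\Omega$ with $x(\gamma)\in I_0\times I_{n+1}$.

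Suppose first that every $\gamma_j$ is within $K\lambda_0$ of $I_j$. Projecting $\gamma$ onto $U_0$ increases no price. It does not increase $c$ either. Indeed, $\xi=\bar\gamma+\lambda_0$ is straight, so $c(\gamma\vee\xi)\ge c(\xi)$, and Lemma 2 gives $c(\gamma\wedge\xi)\le c(\gamma)$. The lower corner of $U_0$ is treated in the same way.

Otherwise, $\gamma$ is at distance more than $K\lambda_0$ from the straight trajectory $\gamma'\in U_0$ with the same DA pair. For fixed endpoints, the Hessian of $c$ is at least $\kappa\sum_j(v_j-v_{j-1})^2$. Hence $c(\gamma)-c(\gamma')\gtrsim K^2\lambda_0^2$. For large $K$, this exceeds the total price of $\gamma'$, and the claim follows.

Consequently, $\pi_0$-almost every trajectory minimizes $H$ among all trajectories with its DA pair.

*Step 2: traffic that saturates $Z_j$.* Fix $s_0\le\bar s/6$ so small that $2z_1^2/(3s_0z_{n+1})^3\ge4\Lambda$. For an interior node $j$, a time $t\in Z_j$ and $s\in[s_0,2s_0]$, consider the trajectory that crosses $j$ at time $t$, has pace $s$ before $j$, and has pace
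$$s'=(s^{-2}-p_j'(t))^{-1/2}$$
after $j$. Here $p_j'$ is the right derivative. For small $\lambda_0$, we have $s'\in[s_0/2,3s_0]$. Both paces are then at most $\bar s/2$. Decreasing $\lambda_0$ if necessary, the trajectory lies in $(0,t_*)$ and avoids $Z_i$ at every interior node $i\ne j$.

Let $(a,b)$ be its DA pair. The least cost of a trajectory with this pair that crosses $j$ at time $\tilde t$ is
$$\varphi(\tilde t)=\frac{z_j^2}{\tilde t-a}+\frac{(z_{n+1}-z_j)^2}{b-\tilde t}.$$
We have $\varphi''\ge4\Lambda$ and $\varphi'(t)+p_j'(t)=0$. Thus $t$ minimizes the convex function $\varphi+p_j$. The trajectory pays no other price, so it minimizes $H$ for its DA pair.

Give these trajectories the weight $(r_j-\sigma_j(t))\,dt\,ds/s_0$. Together with $\pi_0$, they saturate node $j$ on $Z_j$. Their mass is $O(\lambda_0)$. For fixed $t$, their time at any other node is monotone in $s$, with derivative bounded away from zero. Their density there is therefore $O(\lambda_0)$. For small $\lambda_0$, the sum over $j$ respects all capacities, and the total mass, including $\pi_0$, is less than one.

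We next bound the DA density of this traffic. For two parameter values with $\Delta t>0$, subtract the identities $p_j'(t)=-\varphi'(t)$. This gives
$$-2\Lambda\,\Delta t\le\alpha(\Delta a-\Delta t)+\alpha'(\Delta b-\Delta t),\qquad\alpha\ge4\Lambda,\quad\alpha'>0.$$
Hence $\Delta t\le2\max(|\Delta a|,|\Delta b|)$. Since $s=(t-a)/z_j$, the map $(t,s)\mapsto(a,b)$ has a Lipschitz inverse, and the DA density is uniformly bounded.

*Step 3: the remaining mass.* Bring the total mass to one with straight trajectories. Take their departure time uniform on $[t_*,t_f-2t_*]$, and their duration independent and uniform on $[t_*,2t_*]$. They travel after $t_*$, pay no price, and have crossing densities at most $1/(t_f-3t_*)\le r_j$.

The resulting schedule $\pi^*$ has uniformly bounded DA density and speeds. Almost every trajectory minimizes $H$ for its DA pair, and every capacity is saturated wherever its price is positive. Any schedule $\pi$ with the same DA law therefore satisfies
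$$\int c\,d\pi\ge\int H\,d\pi-\sum_j\int p_jr_j\,dt\ge\int H\,d\pi^*-\sum_j\int p_jr_j\,dt=\int c\,d\pi^*.\qquad∎$$

### 4.3 Sharpness at every node

**Theorem 3** (***Sharpness***). *Fix $n\ge1$, positive weights, $t_f$, and constant capacities $r_j>1/t_f$. There are $M,\tau,C>0$ for which the following statements hold.*

*i) For each interior node $\ell$ and each sufficiently small $\mathcal E>0$, there are a DA law satisfying (H1) and (H2) and a schedule $\pi$ with*
$$\operatorname{gap}(\pi)\le\mathcal E,\qquad\operatorname{err}_\ell(\pi)\ge C^{-1}\mathcal E^{1/(k(\ell)+1)}.$$

*ii) There is a single DA law satisfying (H1) and (H2) such that, for every $\ell$ and every $\alpha>1/(k(\ell)+1)$, the ratio $\operatorname{err}_\ell(\pi)/\operatorname{gap}(\pi)^\alpha$ is unbounded along a sequence of schedules whose gaps tend to zero.*

*Proof.* Multiply the profiles of Proposition 1 by $\min(1,r_1,\dots,r_n)$.

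For i), take $\lambda\le\lambda_0/3$ and embed an optimal coupling by Proposition 2. By Theorem 1, the resulting schedule is $T_\sharp\mu$. The exchange preserves feasibility. It produces a gap $O(N^{-k-1})$ and an error $\gtrsim1/N$ at node $\ell$. Choose $N$ to be a sufficiently large multiple of $\mathcal E^{-1/(k+1)}$, rounded up.

For ii), let $\ell_1,\ell_2,\dots$ visit every interior node infinitely often. Let *block* $q$ be the profile for $\ell_q$, with $\lambda=2^{-q}\lambda_0/10$ and size $N_q$, translated in time by $2^{-q}\lambda_0$. The blocks are disjoint and have the same order at every node. Their sum satisfies the hypotheses of Proposition 2.

An optimal coupling of the sum does not mix blocks. Otherwise, at some node $j$, take the least $q$ involved in a mismatch between the block of the DA pair and the block of the crossing time. Block $q$ has equal mass in these two marginals, so mismatches occur in both directions. This gives two portions with $x(\gamma)<x(\xi)$ and $\gamma_j>\xi_j$. Pair equal masses from them independently. The marginals have no atoms, so almost surely $\gamma-\xi$ has no zero coordinate. Lemma 2 then strictly lowers the cost while preserving the profile, a contradiction.

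The coupling is therefore optimal on each block. Embed it and perform the exchange in block $q$ alone. Choose $N_q\to\infty$ so fast that $\log N_q$ exceeds the constants for that block. The resulting schedule satisfies
$$\operatorname{gap}\le N_q^{-k(\ell_q)-1}\log N_q,\qquad\operatorname{err}_{\ell_q}\ge\frac1{N_q\log N_q},$$
which proves ii). ∎

## 5. Entropic regularization

The Sinkhorn method of [9] solves an entropically regularized problem on a time grid. We consider its continuous-time counterpart. Let $\pi_\varepsilon$ minimize $\int c\,d\pi+\varepsilon\operatorname{Ent}(\pi)$ over schedules, where the entropy is relative to $\mu\otimes dt_1\cdots dt_n$.

**Proposition 3** (***Regularization error***). *Let $\varepsilon$ be small.*

*i) Under (H1) and (H2), $\operatorname{err}_\ell(\pi_\varepsilon)\lesssim(\varepsilon\log(1/\varepsilon))^{1/(k(\ell)+1)}$.*

*ii) If $k(\ell)=4$, there is an instance with $\operatorname{err}_\ell(\pi_\varepsilon)\gtrsim\varepsilon^{1/4}$. The instance depends on $\varepsilon$ and has time-dependent capacities that vanish at some times. It satisfies (H1) and (H2) with constants independent of $\varepsilon$.*

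*Proof.* For i), we use the block approximation of [7]. Cut the time axis into intervals of length $\varepsilon$. Given $x$, draw the crossing times independently, each from its optimal law conditioned on the interval containing $T_j(x)$. This preserves the marginals and, by (H2), adds $O(\varepsilon)$ to the cost. The entropy is at most $n\log R+n\log(1+t_f/\varepsilon)$. Every schedule has entropy at least $-n\log t_f$. Hence $\operatorname{gap}(\pi_\varepsilon)\lesssim\varepsilon\log(1/\varepsilon)$, and Theorems 1 and 2 apply.

For ii), take the profile of Proposition 1 with $N\asymp\varepsilon^{-1/4}$. Let $r_j=\sigma_j$ before $t_*$ and $r_j=1/(t_f-3t_*)$ afterwards. Complete $\mu_0$ to a probability law as in Step 3 of Proposition 2. The problem splits at $t_*$, and the earlier part of any schedule is a coupling of the profile.

The cost is bounded on $U$. By [8], the entropic coupling has a density, relative to the product of its marginals, equal to $e^{-c/\varepsilon}$ times a product of functions of $x,\gamma_1,\dots,\gamma_n$. After normalizing masses, the entropy of $\hat\pi$ relative to that product is $n\log(2N)$. Comparison with $\hat\pi$ therefore adds only $\varepsilon n\log(2N)=o(\omega/N)$ to the bound on the mean of $G$. By (11), at least three quarters of the mass is faithful for large $N$, so (12) holds.

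Let $f_\pm(x)$ be the conditional probability of being faithful with sign $\pm$. Exchanging two faithful trajectories with the same index keeps them faithful and swaps their signs. It changes the cost by $O(N^{-4})=O(\varepsilon)$, so it changes the product of their densities by a bounded factor. Thus
$$f_+(x)f_-(x')\asymp f_-(x)f_+(x')$$
for almost all $x,x'$ in the squares of index $i$. Integrating in $x'$ gives $f_+(x)m_{i-}\asymp f_-(x)m_{i+}$. The integral of $\min(f_+,f_-)$ over those squares is therefore $\gtrsim\min(m_{i+},m_{i-})$.

The two signs are at least $\lambda$ apart at node $\ell$. By (12),
$$\operatorname{err}_\ell(\pi_\varepsilon)\ge\frac{\lambda^2}4\int\min(f_+,f_-)\,d\mu_0\gtrsim\frac1N\asymp\varepsilon^{1/4}.\qquad∎$$

## 6. Conclusion

For coupled DA transport on a line, with bounded DA density, capacities and optimal speeds, the cost gap controls the mean squared crossing-time error with the sharp exponents $1/2$, $1/3$, $1/4$ and $1/5$. Accuracy is lost away from the terminals because congested nodes can compress widely separated alternatives into nearly identical crossing times. The capacities limit this compression, so the exponent stops changing at depth four.

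Three questions remain open. Our examples have discontinuous densities and disconnected supports, so smooth positive laws may allow better exponents. We do not know whether Theorem 2 needs the speed bound. Finally, at depth four we have only placed the worst-case exponent of entropic regularization between $1/5$ and $1/4$.

## References

[1] S. Aubry and P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8, 1983.

[2] J.-D. Benamou, G. Carlier and L. Nenna. Generalized incompressible flows, multi-marginal transport and Sinkhorn algorithm. arXiv:1710.08234. See also [5].

[3] M. Bernot, A. Figalli and F. Santambrogio. Generalized solutions for the Euler equations in one and two dimensions. *J. Math. Pures Appl.* 91, 2009.

[4] Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.* 2, 1989.

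[5] J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna and G. Peyré. Iterative Bregman projections for regularized transportation problems. arXiv:1412.5154.

[6] G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.

[7] G. Carlier, V. Duval, G. Peyré and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.* 49, 2017.

[8] G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* 52, 2020.

[9] A. Dong, K. H. Johansson and J. Karlsson. Temporally flexible transport scheduling on networks with departure-arrival constriction and nodal capacity limits. arXiv:2602.14652.

[10] A. Dong, A. Stephanovitch and T. T. Georgiou. Monge–Kantorovich optimal transport through constrictions and flow-rate constraints. arXiv:2212.14509.

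[11] W. Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574.

[12] N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinburgh Math. Soc.* 54, 2011.

[13] B.-X. Han and Z.-N. Zhu. Two-mode stability for multi-marginal optimal transport maps. arXiv:2606.23037.

[14] H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 1984.

[15] W. Li and R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. arXiv:2004.05299.

[16] Y. Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577.

[17] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[18] A. Stephanovitch, A. Dong and T. T. Georgiou. Optimal transport through a toll. arXiv:2208.03587.
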